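# Concept Modulation Models without Blackwell Reducibility: Identifiability and Extrapolation under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability proofs for conditional latent variable models usually begin by turning equality of observed laws into a map between latent spaces. Yi et al. (2026) prove this lifting step for concept modulation models when all candidates share one noise channel and all concept laws share one support. We prove it for $X=g(C)+\varepsilon$ when the law of $\varepsilon$ is unknown and may differ between candidates. The noise may have dependent coordinates and no moments. Apart from deconvolution conditions, we need one observed concept law with a density, a second law that differs from it, and a nondegenerate true decoder $g:\mathbb R^k\to\mathbb R^d$. Almost every decoder is nondegenerate once $d\ge 2k+1$. For $d>4k$ and two laws with densities, the result covers competitors of every latent dimension below $2k$, and this bound is optimal. The transition-intersection and extrapolation theorems follow under unknown noise, and they extend to deterministic interventions.

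## 1 Introduction

Two latent variable models can fit the same data while using unrelated representations. In conditional models, variation across an attribute $A$, such as an environment or a perturbation, can rule this out. The first step is to show that models with equal conditional feature laws are related by a *transition* between their concept spaces. Model-specific arguments then restrict the transition and determine which unseen attributes can be predicted.

Yi et al. (2026) establish this step for *concept modulation models* (CMMs), building on Xi and Bloem-Reddy (2023) and Squires and Ravikumar (2026). Their Theorem 1 has two hypotheses. *Blackwell reducibility* asks every candidate to be an embedding followed by the same injective channel. For additive noise, this amounts to fixing the noise law in advance, as in Khemakhem et al. (2020). *Common support* excludes deterministic interventions, an extension that they leave open.

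Existing results on unknown noise rely on additional structure in the observations. Gassiat et al. (2022) need the noise to split into two independent blocks. Hälvä et al. (2021) need a dependent sequence of observations. Hu and Schennach (2008) need several conditionally independent measurements. Appendix A gives a fuller comparison.

We show that two unpaired attributes can replace this structure. If two models with signal laws $m_a$ and $m'_a$ agree at attributes $0$ and $1$, eliminating both noise laws gives
$$m_1*m'_0=m_0*m'_1. \tag{1}$$
This is the cross-relation of blind channel identification (Xu et al., 1995). Our main work is to solve it. When $m_0,m_1$ lie on a generic $k$-dimensional surface, every low-dimensional solution has the form $m'_a=m_a*\rho$. Thus a competitor can only move part of the noise into its own concept.

We obtain three results.

- **Lifting under unknown noise.** A feature-equivalent competitor's concept determines a copy of the true concept and an independent piece of the noise (Theorem 1). For closed embeddings of equal dimension, the noise is identified up to translation and the conclusion of Yi et al.'s Theorem 1 holds, including at singular concept laws (Theorem 2).
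- **Genericity and limits.** The condition on the true decoder holds almost everywhere for $d\ge2k+1$ (Theorem 3). The competing decoder need only be locally Lipschitz, and no genericity is asked of the concept laws. The number of attributes and the dimension bound $2k$ are optimal (Proposition 1).
- **Extrapolation.** Attribute potentials still characterize agreement at unseen attributes (Theorem 4). Observed deterministic interventions determine their compositions (Proposition 2).

## 2 Concept modulation models with unknown noise

### 2.1 Preliminaries and notation

We write $f_\#\mu$ for a pushforward, $\hat\mu$ for a characteristic function, $\mu(\phi)$ for $\int\phi\,d\mu$, and $\mathcal H^s$ for Hausdorff measure. Densities, singular parts and null sets refer to Lebesgue measure unless stated otherwise. A *closed embedding* is a homeomorphism onto a closed set.

A finite measure $\alpha$ on $\mathbb R^d$ is **cancellable** if $\hat\alpha$ vanishes on no nonempty open set. In that case $\alpha*\beta=\alpha*\beta'$ implies $\beta=\beta'$. Infinitely divisible laws are cancellable. So is every nonzero measure with an exponential moment, because its characteristic function is real analytic.

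### 2.2 The model class

A CMM $\mathsf M=(\mathbf Q,\mathbf B,\mathbf K)$ is a chain of Markov kernels $A\to\Lambda\to C\to X$. Its concept law at $a\in\mathcal A$ is $\mu_a=\mathbf{BQ}(\cdot\mid a)$, and its feature law is $P_a=\mathbf K\mu_a$. Two models are *feature equivalent* on the observed set $\mathcal A_o\subseteq\mathcal A$ if their feature laws agree there. For positive densities, the *attribute potential* relative to an anchor $a_0$ is $\Delta_a=\log(d\mu_a/d\mu_{a_0})$.

Fix a kernel $\widetilde{\mathbf K}$ from $\mathbb R^d$ to the feature space that is injective on probability measures. The identity is the main case.

**Definition 1.** An **additive-noise CMM** of dimension $k$ has concept space $\mathbb R^k$ and mixing kernel
$$\mathbf K(\cdot\mid c)=\widetilde{\mathbf K}(\nu*\delta_{g(c)}).$$
Here the *decoder* $g:\mathbb R^k\to\mathbb R^d$ is locally Lipschitz, and the *noise law* $\nu$ is any probability measure on $\mathbb R^d$. The *signal laws* are $m_a=g_\#\mu_a$.

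Throughout, $\mathsf M$ is the true model. Primes denote a competing additive-noise CMM $\mathsf M'$ of dimension $\ell$. Feature equivalence means
$$\nu*m_a=\nu'*m'_a\qquad(a\in\mathcal A_o). \tag{2}$$
This mixing class is not Blackwell reducible (Appendix C.1).

**Example 1 (Running example).** We add unknown noise to the example of Yi et al. (2026):
$$p(c\mid a)\propto q(c)e^{\langle f(a),c\rangle},\qquad X=g(C)+\varepsilon,\qquad\varepsilon\sim\nu.$$
Here $q>0$, the decoder $g$ is injective, and $f,g,\nu$ are unknown.

## 3 Transition-based identifiability under unknown noise

### 3.1 A lifting theorem

A surface with many additive coincidences, such as a plane, can hide convolution factors. The following condition limits these coincidences.

**Definition 2.** Let $O\subseteq\mathbb R^k$ be open with null complement, and let $n\ge1$. Let $\Omega$ be the set of tuples $x=(y_0,z_0,\dots,y_n,z_n)$ of pairwise distinct points of $O$. Define
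$$\Psi(x)=\big(g(y_i)-g(z_i)-g(y_0)+g(z_0)\big)_{i=1}^n.$$
The decoder is **$n$-nondegenerate on $O$** if $\Omega$ is a countable union of sets on each of which $\Psi$ is injective with Lipschitz inverse.

**Assumption 1.** The true model satisfies the following.

- **(A1)** The decoder $g$ is $n$-nondegenerate on $O$.
- **(A2)** There are $a_0,a_1\in\mathcal A_o$ such that $\mu_{a_0}$ has a density and $\mu_{a_1}\ne\mu_{a_0}$.
- **(A3)** The laws $\nu$ and $m_{a_0}$ are cancellable. If $\mu_{a_1}$ has a nonzero singular part $\mu^s$, then $\mu^s$ is carried by $O$ and $g_\#\mu^s$ is cancellable.

If $O=\mathbb R^k$ and the true signals have exponential moments, (A3) asks only that $\nu$ be cancellable. This is the usual condition for deconvolution with a *known* noise law.

**Theorem 1 (Lifting under unknown noise).** *Let $\mathsf M$ satisfy Assumption 1, and let $\mathsf M'$ be feature equivalent to it on $\mathcal A_o$. Suppose either that $\ell\le k$, or that $\mu_{a_1}$ has a density and $\ell<(1+1/n)k$. Then $\ell\ge k$, and there is a probability measure $\rho$ on $\mathbb R^d$ with the following properties.*

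1. *We have $\nu=\nu'*\rho$, and $m'_a=m_a*\rho$ for every $a\in\mathcal A_o$.*
2. *There are Borel maps $\tau:\mathbb R^\ell\to\mathbb R^k$ and $\omega:\mathbb R^\ell\to\mathbb R^d$ such that*
$$g'=g\circ\tau+\omega,\qquad(\tau,\omega)_\#\mu'_a=\mu_a\otimes\rho$$
*for every $a\in\mathcal A_o$ at which $\mu_a$ has a density.*

*Proof sketch.* Equation (1) gives two representations $g(Y)+T=g(Z)+U$ of one random vector. A dimension count shows that, when $Y\ne Z$, they differ only by an exchange of summands: $T=g(Z)+W$ and $U=g(Y)+W$, with $Y$ determined by $U$. This reduces (1) to an elementary identity that forces the concept and $W$ to be independent. The full proof is in Appendices B.1 and B.2.

The competitor's decoder need not be injective, and its concept laws and noise are unrestricted. For closed embeddings of equal dimension, the remaining freedom in $\rho$ disappears.

**Theorem 2 (Intersection theorem under unknown noise).** *In Theorem 1, suppose that $\ell=k$, that $g,g'$ are closed embeddings, and that $\mu_{a_0}$ has support $\mathbb R^k$. Then there are $b\in\mathbb R^d$ and a homeomorphism $\tau$ of $\mathbb R^k$ such that*
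$$g'=g\circ\tau+b,\qquad\nu=\nu'*\delta_b,\qquad\mathbf K'(\cdot\mid c)=\mathbf K(\cdot\mid\tau(c))\ \text{ for all }c.$$
*Moreover, $\mu_a=\tau_\#\mu'_a$ for every $a\in\mathcal A_o$, whether or not these laws have densities.*

*Proof sketch.* Every point of the support of $\rho$ translates the image of $g$ onto that of $g'$. Two such points would make the image periodic, which (A1) forbids. See Appendix B.3.

If both anchor laws have positive densities, then $\tau$ and $\tau^{-1}$ preserve null sets. Hence $\tau$ is both a valid mixing transition and a valid concept transition, in the sense of Yi et al. (2026), for any CMM class containing the two models. The true model is therefore identifiable among such competitors up to any group containing the intersection of the two transition sets. This is the conclusion of their Theorem 1.

**Remark 1 (Arbitrary noise).** If all observed signal laws of both models have exponential moments, Theorems 1 and 2 hold with no condition on either noise law. See Appendix B.2.

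### 3.2 Almost every decoder is nondegenerate

**Theorem 3 (Genericity).** *Let $d>2k(1+1/n)$. There is an integer $D=D(k,n)$ with the following properties.*

1. *Let $g_0:\mathbb R^k\to\mathbb R^d$ be locally Lipschitz, and $C^\infty$ on an open set $O$ with null complement. For almost every polynomial map $P$ of degree at most $D$, the decoder $g_0(c)+e^{-|c|^2}P(c)$ is injective and $n$-nondegenerate on $O$.*
2. *Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and not a polynomial. Fix a $d\times k$ matrix $V$ and a width $L\ge(k+1)D$. For almost all weights $(W,U,\beta)$, the network $Vc+W\sigma(Uc+\beta)$ is injective and $n$-nondegenerate on $\mathbb R^k$.*

*Proof sketch.* An infinite fiber of $\Psi$ would impose more equations on $g$ than the points involved have coordinates. Finite fibers then give a decomposition of $\Omega$ into immersed pieces. See Appendix B.4.

Taking $n=2k+1$ covers every $d\ge2k+1$. Taking $n=1$ covers $d>4k$ and allows every $\ell<2k$. The perturbation in part 1 is bounded, so it gives a closed embedding whenever $g_0$ is proper. An explicit $1$-nondegenerate decoder is the vector of all monomials of degree at most four.

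### 3.3 Limits of the lifting theorem

**Proposition 1.** *The conclusion of Theorem 1 can fail after any one of the following changes:*

1. *observing only one attribute;*
2. *dropping (A1), even for curved analytic closed embeddings in the running example;*
3. *allowing $\ell=2k$, however large $d$ is.*

The counterexamples are in Appendix C.1.

## 4 Extrapolation via attribute potentials

The factorization $\nu=\nu'*\rho$ does not involve the attribute, so it can be used outside $\mathcal A_o$.

**Theorem 4 (Characterization of extrapolation).** *Let $a\in\mathcal A$.*

1. *In the setting of Theorem 1, suppose that $g'$ is injective and all concept laws of both models have positive densities. Then $P_a=P'_a$ if and only if $\Delta'_a=\Delta_a\circ\tau$ almost everywhere.*
2. *In the setting of Theorem 2, with no further support condition, $P_a=P'_a$ if and only if $\mu_a=\tau_\#\mu'_a$.*

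The proof is in Appendix B.5. Part 1 extends Theorem 3 of Yi et al. (2026) to different noise laws and different latent dimensions. Their affine-hull argument now applies as well.

**Corollary 1.** *In Theorem 4(1), suppose that both models have potentials of the form $\langle\varphi(a)-\varphi(a_0),h(c)\rangle+\kappa(a)$. The map $\varphi$ is shared, while $h$ and $\kappa$ may depend on the model. Then $P_a=P'_a$ whenever $\varphi(a)$ lies in the affine hull of $\varphi(\mathcal A_o)$.*

*Proof.* An affine combination of the observed identities shows that $\Delta'_a-\Delta_a\circ\tau$ is almost everywhere constant. Both $e^{\Delta'_a}$ and $e^{\Delta_a\circ\tau}$ integrate to one against $\mu'_{a_0}$, so the constant is zero. ∎

**Remark 2 (Decoders that are not closed embeddings).** In Theorem 4(1), suppose that countably many observed potentials of $\mathsf M'$ separate points outside a null set. They factor through $\tau$, so $\tau$ is injective outside a null set. Then $\omega$ is both a function of $\tau$ and independent of it, hence constant. The identities of Theorem 2 follow almost everywhere, with a Borel transition.

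**Example 2 (Running example, continued).** Suppose that (A1) and (A3) hold and the observed vectors $f(a)-f(a_0)$ span $\mathbb R^k$. For a feature-equivalent competitor of the same form with $\ell<(1+1/n)k$, Theorem 4 gives
$$\langle f(a)-f(a_0),\tau(c)\rangle=\langle f'(a)-f'(a_0),c\rangle+\text{const}.$$
Hence $\tau$ is almost everywhere affine. The $k+1$ attributes that suffice without noise still suffice when the noise law and the exact latent dimension are unknown.

## 5 Applications

**Nonlinear ICA and causal representation learning.** Suppose that the decoders in Theorem 2 are $C^r$ immersions, $r\ge1$. Then $\tau$ is a $C^r$ diffeomorphism, and the noiseless models with decoders $g+b$ and $g'$ are feature equivalent. Noiseless identifiability theorems therefore apply under their own hypotheses. Examples include Hyvärinen et al. (2019), Buchholz et al. (2023) and von Kügelgen et al. (2023). The same reduction removes the known-noise assumption of Khemakhem et al. (2020) for these decoders.

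**Count data.** Let the coordinates $X_j$ be conditionally independent Poisson variables with rates $\exp(g_j(C)+\varepsilon_j)$. The Poisson channel is injective, since the generating function of $X$ gives the Laplace transform of the rates on $[0,1]^d$. Our results thus allow unknown overdispersion and unknown multiplicative factors shared across coordinates.

**Deterministic interventions.** The second attribute in (A2) may itself be a do-intervention. Such interventions have no attribute potentials, but their compositions still extrapolate.

**Proposition 2.** *In Theorem 2, let $g,g'$ be $C^1$ immersions. Suppose that, in each model, the anchor law factorizes over a directed acyclic graph with positive continuous conditional densities. Suppose also that $a_1,\dots,a_r\in\mathcal A_o$ are do-interventions with disjoint targets, and that $a_*$ performs all of them. The graphs, targets and assigned values may differ between the models. Then $P_{a_*}=P'_{a_*}$.*

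The proof is in Appendix C.2.

## 6 Discussion

For generic closed embeddings with $d\ge2k+1$, a shared noise channel is a consequence of feature equivalence at two attributes. It need not be built into the model class.

Our results do not replace the theorem of Yi et al. (2026) in every setting. With a known channel, theirs also covers general Borel concept spaces and degenerate decoders. Piecewise linear decoders are degenerate, although arbitrarily small perturbations of them are not. For $d\le k$, an unrestricted competitor can absorb all the noise into its concept, and we leave the range $k<d\le2k$ open. We also do not treat estimation rates, or unknown noise that depends on the concept or the attribute.

## Appendix A. Related works

**Unknown noise.** Gassiat et al. (2022) identify a light-tailed signal from one distribution when the noise has two independent blocks and the corresponding signal blocks are suitably dependent. Capitao-Miniconi et al. (2023) apply this to low-dimensional supports and study genericity. Hälvä et al. (2021) allow dependent noise coordinates by using dependence of the signal across time or space. Hu and Schennach (2008) allow nonadditive errors under injectivity conditions on operators linking several measurements. Our hypotheses are different: we use two marginal laws and the geometry of the decoder.

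**Blind deconvolution.** Xu et al. (1995) solve (1) for finite filters using coprimality of polynomials. Kech and Krahmer (2016) prove generic identifiability under finite-dimensional subspace or sparsity constraints. In our problem, both the competing measures and the set carrying them are unknown and nonparametric.

**Sources of the techniques.** Treating convolution on sets with few additive relations as a symmetric tensor product is classical; see Varopoulos (1966). Here only one factor is known to lie on such a set. Lemma 2 handles the other by a continuous version of the star counting of Kővári et al. (1954). Theorem 3 uses the perturbation method of Sauer et al. (1991), the finite-witness argument of Amir et al. (2023), and a stratification in the manner of Boardman (1967). Composition of interventions with densities is studied by Bravo-Hermsdorff et al. (2023) and Yi et al. (2026).

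## Appendix B. Proofs

### B.1 Solving the cross-relation

We work under the hypotheses of Theorem 1 and write $0,1$ for $a_0,a_1$. Put $E=g'(\mathbb R^\ell)$. In both cases of the theorem, $n\ell<(n+1)k$.

For $v\in(\mathbb R^d)^n$, let $\Pi_v$ be the projection of $\Psi^{-1}(E^n+v)$ onto the coordinates $(z_0,y_1,\dots,y_n)$. Let $\Gamma_v$ be the set of $z_0$ whose section of $\Pi_v$ has positive measure in $\mathbb R^{nk}$.

**Lemma 1.** *(a) If $B\subseteq\mathbb R^k$ has positive measure, then $\mathcal H^k(g(B))>0$. (b) Every $\Gamma_v$ is null. If $\ell\le k$, every $\Gamma_v$ is countable.*

*Proof.* (a) Freeze all entries except $y_1$ in Definition 2. This covers almost all of $\mathbb R^k$ by countably many sets on which $g$ has a Lipschitz inverse. One of them meets $B$ in positive outer measure.

(b) The set $E^n+v$ is a locally Lipschitz image of $\mathbb R^{n\ell}$. It is therefore $\sigma$-compact and has $\sigma$-finite $\mathcal H^{n\ell}$ measure. Continuity of $\Psi$ and (A1) give the same two properties for its preimage, and hence for $\Pi_v$. Since $n\ell<(n+1)k$, the set $\Pi_v$ is null, and Fubini's theorem shows that $\Gamma_v$ is null.

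If $\ell\le k$, then $\Pi_v$ has $\sigma$-finite $\mathcal H^{nk}$ measure. Only countably many of its disjoint slices can have positive $\mathcal H^{nk}$ measure. ∎

Call a random pair $(Y,T)$, with $Y\in\mathbb R^k$, **diffuse** if the conditional law of $Y$ given $T$ almost surely has a density. Equivalently, the joint law is dominated by the product of Lebesgue measure and some probability measure. This property is preserved by finite mixtures, by conditioning on an event of positive probability, and by replacing $T$ with a function of $T$.

**Lemma 2 (Exchange).** *Suppose that, almost surely,*
$$g(Y)+T=g(Z)+U,\qquad Y\ne Z,\qquad Z\in O,\qquad U\in E+e,$$
*where $e$ is constant. Let $(Y,T)$ be diffuse. Assume either that $(Z,U)$ is diffuse, or that $\ell\le k$ and the law of $(Z,U)$ is dominated by a product of probability measures. Put $W=T-g(Z)=U-g(Y)$. Then $(Y,(Z,W))$ is diffuse.*

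*Proof.* We claim that the conditional law of $Z$ given $T$ is almost surely purely atomic. Suppose not, and condition on the event that $Z$ is not an atom of this law. All hypotheses persist, and $Z$ is now atomless given $T$.

In the first case of the lemma, $Z$ has a density given $U$. In the second case, $Z$ is atomless given $U$, because it almost surely avoids the countably many atoms of the first dominating factor.

Take copies $(Y_i,Z_i,U_i)_{i=0}^n$ of $(Y,Z,U)$ that are conditionally independent given $T$. Both $Y_i$ and $Z_i$ are atomless given $T$, and $Y_i\ne Z_i$. Hence $x=(Y_0,Z_0,\dots,Y_n,Z_n)$ lies in $\Omega$ almost surely. Since $g(Y_i)-g(Z_i)=U_i-T$,
$$\Psi(x)=(U_i-U_0)_{i=1}^n\in E^n+v(U_0),\qquad v(u)=(e-u,\dots,e-u).$$
Thus $(Z_0,Y_1,\dots,Y_n)\in\Pi_{v(U_0)}$.

The vector $(Y_1,\dots,Y_n)$ has a density given $(T,Z_0,U_0)$, and therefore given $(Z_0,U_0)$. It follows that $Z_0\in\Gamma_{v(U_0)}$ almost surely. Given $U_0$, this set is null in the first case and countable in the second, by Lemma 1. Either way it has conditional probability zero. This contradiction proves the claim.

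Given $T$, conditioning further on $Z$ thus means conditioning on an event of positive probability. So $Y$ has a density given $(Z,T)$. The pairs $(Z,T)$ and $(Z,W)$ determine each other. ∎

**Lemma 3 (Decoding).** *If $(Y,T)$ is diffuse and $S=g(Y)+T\in E$ almost surely, then $Y=\zeta(S)$ almost surely for some Borel map $\zeta$.*

*Proof.* Let $(Z,U)$ be a conditionally independent copy of $(Y,T)$ given $S$. It suffices to prove $Y=Z$ almost surely, since the conditional law of $Y$ given $S$ is then a point mass. Suppose otherwise, and condition on $Y\ne Z$.

Almost surely, the set $\{y:g(y)+T\in E\}$ has positive measure. By Fubini's theorem, $T\in E-g(y)$ with positive probability for some fixed $y$. Condition on this event, and then do the same for $U$. Lemma 2 now applies in both directions. Thus $Y$ has a density given $(Z,W)$, and $Z$ has a density given $W$.

We have $g(Y)+g(Z)+W=S\in E$. So for some $w$, there is a set of $z$ of positive measure for which
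$$H_z=\{y:g(y)+g(z)+w\in E\}$$
has positive measure. Fix distinct $y_0,z_1,\dots,z_n\in O$, and put $v_i=-w-g(z_i)-g(y_0)$. For almost every such $z$, taken as $z_0$, and almost all $(y_1,\dots,y_n)\in H_z^n$, the tuple lies in $\Omega$ and is mapped into $E^n+v$. Hence $\Gamma_v$ has positive measure, contradicting Lemma 1. ∎

**Lemma 4 (Factorization).** *If (1) holds, then $m'_0=m_0*\rho$ for some probability measure $\rho$.*

*Proof.* By (1), there is a coupling with
$$(Y,T)\sim\mu_0\otimes m'_1,\qquad(Z,U)\sim\mu_1\otimes m'_0,\qquad g(Y)+T=g(Z)+U.$$
The event $G=\{Y\ne Z\}$ has positive probability because $\mu_0\ne\mu_1$. Outside $G$ we have $(Y,T)=(Z,U)$. Put $W=T-g(Z)=U-g(Y)$.

*Case 1: $\mu_1$ has a density.* Conditionally on $G$, Lemma 2 shows that $(Y,W)$ and $(Z,W)$ are diffuse. The sums $g(Y)+W=U$ and $g(Z)+W=T$ lie in $E$. Apply Lemma 3 to the equal mixture of the two conditional laws. This gives one map $\zeta$ with $Y=\zeta(U)$ and $Z=\zeta(T)$ on $G$. With $r(t)=t-g(\zeta(t))$, we also have $r(T)=r(U)=W$ on $G$.

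For bounded Borel functions $\phi,\psi$, it follows that
$$\phi(Y)\,\phi(\zeta(T))\,\psi(r(T))=\phi(Z)\,\phi(\zeta(U))\,\psi(r(U))$$
almost surely, both on and outside $G$. Fix $\psi$, and let $L_a(\phi)=\int(\phi\circ\zeta)(\psi\circ r)\,dm'_a$. Taking expectations gives
$$\mu_0(\phi)L_1(\phi)=\mu_1(\phi)L_0(\phi).$$
Replace $\phi$ by $1+t\phi$ and compare coefficients of $t$. The constant terms give $L_1(1)=L_0(1)=\rho(\psi)$, where $\rho=r_\#m'_0$. The linear terms show that
$$\epsilon(\phi):=L_0(\phi)-\mu_0(\phi)\rho(\psi)=L_1(\phi)-\mu_1(\phi)\rho(\psi).$$
The quadratic terms give $(\mu_1-\mu_0)(\phi)\,\epsilon(\phi)=0$ for every $\phi$.

A real vector space is not a union of two proper subspaces, and $\mu_1\ne\mu_0$. Hence $\epsilon=0$. Therefore $(\zeta,r)_\#m'_0=\mu_0\otimes\rho$. Since $t=g(\zeta(t))+r(t)$, we obtain $m'_0=m_0*\rho$.

*Case 2: $\mu^s\ne0$, so that $\ell\le k$.* Conditionally on $G$, Lemma 2 shows that $(Y,W)$ is diffuse. Lemma 3 gives $Y=\zeta(U)$ and $W=r(U)$ on $G$, with $r$ defined as before.

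Let $N$ be a Borel null set carrying $\mu^s$, and put $F=\{Z\in N\}$. This event has positive probability, is independent of $U$, and is almost surely contained in $G$. The law of $(\zeta(U),r(U))$ therefore equals the conditional law of $(Y,W)$ given $F$, and so is diffuse.

By Lemma 1(a), $E\cap r^{-1}(w)$ has positive $\mathcal H^k$ measure for almost every value $w$ of $r(U)$. These sets are disjoint, and $E$ has $\sigma$-finite $\mathcal H^k$ measure. Hence $r(U)$ almost surely lies in a countable set $\mathcal W$.

Since $g$ is locally Lipschitz, $g(N)+\mathcal W$ lies in a Borel $\mathcal H^k$-null set $N'$. On $F$ we have $T\in N'$. Outside $F$, the vector $T$ equals either $g(Z)+r(U)$ or $g(\zeta(U))+r(U)$. The law of $Z$ restricted to $F^c$ and the law of $\zeta(U)$ both have densities. By Lemma 1(a), the set $g^{-1}(N'-\mathcal W)$ is null, so $T\notin N'$ almost surely outside $F$. Thus
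$$F=\{Z\in N\}=\{T\in N'\}\quad\text{almost surely}.$$

Now condition on $F$. We still have $Y\sim\mu_0$ independent of $T$, and $U\sim m'_0$ independent of $Z$. In particular, $Z$ is independent of $(Y,W)=(\zeta(U),r(U))$. Let $m^s$ be the normalization of $g_\#\mu^s$. Using $T=g(Z)+W$, for bounded Borel $\phi$ we get
$$\hat m^s(\xi)\,\mathbb E\big[\phi(Y)e^{i\xi\cdot W}\big]=\mathbb E\big[\phi(Y)e^{i\xi\cdot T}\big]=\hat m^s(\xi)\,\mu_0(\phi)\,\mathbb E\big[e^{i\xi\cdot W}\big].$$
By (A3) and continuity, we may cancel $\hat m^s$. So $Y$ and $W$ are independent. Since $U=g(Y)+W$, the lemma holds with $\rho$ the law of $W$. ∎

### B.2 Proof of Theorem 1 and Remark 1

By (2), for every $a\in\mathcal A_o$,
$$\nu*m_a*m'_0=\nu'*m'_a*m'_0=\nu*m_0*m'_a.$$
Cancelling $\nu$ gives
$$m_a*m'_0=m_0*m'_a. \tag{3}$$
Lemma 4 yields $m'_0=m_0*\rho$. Substitute this into (3), and into (2) at $a_0$. Cancelling $m_0$ gives $m'_a=m_a*\rho$ and $\nu=\nu'*\rho$, which is part 1.

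By separability of $L^1$, some countable mixture $\mu_*$ of the observed concept laws with densities dominates all of them. If $(Y,T)\sim\mu_*\otimes\rho$, part 1 shows that $g(Y)+T\in E$ almost surely. Lemma 3 gives a Borel map $\zeta$ with
$$\zeta(g(y)+t)=y\qquad\text{for }(\mu_*\otimes\rho)\text{-almost every }(y,t). \tag{4}$$
Put $\tau=\zeta\circ g'$ and $\omega=g'-g\circ\tau$. Part 2 follows from (4) and $g'_\#\mu'_a=m_a*\rho$.

Finally, $E$ contains a translate of $g(B)$ for some set $B$ of positive measure. Lemma 1(a) gives $\mathcal H^k(E)>0$, so $\ell\ge k$.

Cancellability of $\nu$ was used only to obtain (3). For any $\nu$, the characteristic functions of the two sides of (3) agree near zero, since $\hat\nu(0)=1$. Under the hypothesis of Remark 1 they are real analytic, so they agree everywhere. ∎

### B.3 Proof of Theorem 2

Let $t$ lie in the support of $\rho$. Since $\mu_0$ has full support and $E$ is closed,
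$$g(\mathbb R^k)+t\subseteq\operatorname{supp}(m_0*\rho)\subseteq E.$$
The map $\theta_t=(g')^{-1}\circ(g+t)$ is continuous and injective, and has closed image. By invariance of domain it is also open. It is therefore a homeomorphism of $\mathbb R^k$.

Suppose that the support contains another point $t'$. Then $\theta=\theta_{t'}^{-1}\circ\theta_t$ satisfies $g\circ\theta=g+t-t'$, and so has no fixed point. The set $O\cap\theta^{-1}(O)$ is open and dense. Choose a ball $B$ inside it with $\theta(B)\cap B=\varnothing$. All tuples $(\theta(z_i),z_i)_{i=0}^n$ with distinct $z_i\in B$ lie in $\Omega\cap\Psi^{-1}(0)$. This is impossible, because (A1) makes every fiber countable.

Hence $\rho=\delta_b$. Taking $\tau=\theta_b^{-1}$ gives the identities for $g'$, $\nu$ and $\mathbf K'$. For $a\in\mathcal A_o$, the identity $m'_a=m_a*\delta_b$ reads $g_\#\tau_\#\mu'_a=g_\#\mu_a$. Since $g$ is an embedding, $\tau_\#\mu'_a=\mu_a$. ∎

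### B.4 Proof of Theorem 3

Put $N=2n+2$, $q=kN$, $R=q+2$ and $D=NR$. The hypothesis gives $dn\ge q+1$ and $d\ge2k+1$.

**Step 1: no overdetermined relations.** Let $h:\mathbb R^k\to\mathbb R^L$ be smooth, with linearly independent values at any $D$ distinct points. Put $g=g_0+Wh$. We claim that almost every $W$ has the following property.

> (G) If $A$ is an integer $e\times v$ matrix of rank $e$, with $v\le D$ and $de>kv$, then no distinct points $c_1,\dots,c_v$ satisfy $\sum_jA_{ij}g(c_j)=0$ for all $i$.

For fixed distinct points, these are $de$ independent linear equations in $W$. Locally we can solve for $de$ entries of $W$ as locally Lipschitz functions of the points and the other entries. The bad matrices thus lie in countably many Lipschitz images of subsets of $\mathbb R^{kv+dL-de}$. These images are null in $\mathbb R^{dL}$, and there are countably many matrices $A$. This proves (G). The case $e=1$, $v=2$ shows that $g$ is injective.

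**Step 2: finite fibers.** Suppose that a fiber of $\Psi$ contains an infinite sequence of distinct tuples. Pass to a subsequence along which each of the $N$ slots is either constant or injective. At least one slot varies. Choose $R$ terms greedily, so that each point in a varying slot occurs in only one chosen term.

Write $\delta_i^j=g(y_i^j)-g(z_i^j)$ for pair $i$ of term $j$. Then
$$\delta_i^j-\delta_i^1=\delta_0^j-\delta_0^1\qquad(1\le i\le n,\ 2\le j\le R). \tag{5}$$

If every pair has a varying slot, each relation in (5) contains a point that occurs in no other relation. We obtain $n(R-1)$ independent relations among at most $NR$ points. This contradicts (G), since
$$dn(R-1)\ge(q+1)^2>q(q+2)=kNR.$$

Otherwise some pair is constant, so all the differences in (5) vanish. A pair with a varying slot then gives $R-1$ independent relations among at most $2R$ points. Since $d(R-1)>2kR$, this also contradicts (G).

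All fibers are therefore finite. The constant rank theorem, applied where the rank is maximal, now gives:

> (I) On every nonempty smooth submanifold $\Sigma\subseteq\Omega$, the map $\Psi|_\Sigma$ is an immersion at some point.

An immersion is locally bi-Lipschitz. It remains to cover $\Omega$ by the immersion points of countably many submanifolds.

**Step 3: smooth decoders.** Let $h(c)$ list the monomials of degree at most $D$, each multiplied by $e^{-|c|^2}$. Polynomial interpolation shows that Steps 1 and 2 apply.

We use three facts about semialgebraic sets (Bochnak et al., 1998). They are closed under projection. Each is a finite union of semialgebraic $C^\infty$ submanifolds. The tangent bundle of such a submanifold is semialgebraic.

Let $j^rg(x)$ record the tuple $x\in\Omega$ and all derivatives of $g$ of order at most $r$ at its $N$ entries. It takes values in a Euclidean space $\mathcal J^r$. We define finite families $\mathcal S_r$ of semialgebraic submanifolds of $\mathcal J^r$, independently of $g$, starting from $\mathcal S_0=\{\mathcal J^0\}$.

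For $S\in\mathcal S_r$, let $S^\flat\subseteq\mathcal J^{r+1}$ consist of the jets whose truncation lies in $S$ and for which some nonzero $u\in\mathbb R^q$ satisfies
$$\mathrm d(j^rg)\,u\in TS,\qquad\mathrm d\Psi\,u=0.$$
Both derivatives are polynomial functions of the $(r+1)$-jet, so $S^\flat$ is semialgebraic. Split it into finitely many semialgebraic submanifolds. Each has codimension at least that of $S$. Put those of strictly larger codimension into $\mathcal S_{r+1}$. Members of $\mathcal S_r$ then have codimension at least $r$.

Polynomials of degree $N(r+1)-1$ interpolate arbitrary $r$-jets at $N$ distinct points. Hence $(x,P)\mapsto j^rg(x)$ is a submersion for $r\le q+1$. By the parametric transversality theorem, for almost every $P$ these jet maps are transverse to all the finitely many pieces constructed up to that order.

For such $P$, the set $\Sigma_S=(j^rg)^{-1}(S)$ is empty or a submanifold with the codimension of $S$. The points at which $\Psi|_{\Sigma_S}$ is not an immersion form exactly $(j^{r+1}g)^{-1}(S^\flat)$. A piece of $S^\flat$ with the same codimension as $S$ has preimage open in $\Sigma_S$, so this preimage is empty by (I). Thus the non-immersion points are covered by the sets $\Sigma_{S'}$ with $S'\in\mathcal S_{r+1}$. These sets are empty at order $q+1$, since $\dim\Omega=q$. This proves part 1.

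**Step 4: analytic decoders.** We use the following fact.

> (Z) The zeros of a nonzero real analytic function on a connected analytic manifold are covered by countably many connected analytic submanifolds of lower dimension.

Indeed, in a chart, each zero has finite order and is therefore a regular zero of some partial derivative.

Let $g$ be analytic, and suppose that $\Psi$ has finite fibers. On each connected chart of an analytic submanifold $\Sigma$, the Gram determinant of $\mathrm d(\Psi|_\Sigma)$ is not identically zero, by (I). Applying (Z) and inducting on dimension gives the required cover. So $g$ is $n$-nondegenerate on $\mathbb R^k$.

For part 2, it remains to check the hypothesis of Step 1 for $h(c)=\sigma(Uc+\beta)$. For distinct $c_1,\dots,c_D$ and a unit vector $\alpha\in\mathbb R^D$, consider
$$(u,b)\mapsto\sum_j\alpha_j\sigma(\langle u,c_j\rangle+b).$$
If this function vanished identically, differentiating along $u$ at zero would give $\sigma^{(m)}(b)\sum_j\alpha_j\langle u,c_j\rangle^m=0$ for all $m,u,b$. No derivative of $\sigma$ vanishes identically. Choosing $u$ that separates the points would then force $\alpha=0$, by the Vandermonde determinant. So the function is nonzero for almost every $(u,b)$.

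The tuples $(c_1,\dots,c_D,\alpha)$ form an analytic manifold of dimension $(k+1)D-1$. Suppose that the common zeros for the neurons chosen so far are covered by countably many connected analytic submanifolds. Almost every new neuron gives a nonzero value at one selected point of each. By (Z), it lowers the dimension of the cover. After $(k+1)D$ neurons no common zero remains, which is the required linear independence. Fubini's theorem proves part 2. ∎

**The explicit example.** Let $g$ list all monomials of degree at most four, and take $n=1$. If $\Psi(x)=\Psi(x')$, the multisets $\{y_1,z_0,z'_1,y'_0\}$ and $\{y'_1,z'_0,z_1,y_0\}$ have equal power sums up to degree four along every linear projection. By Newton's identities they coincide. Since the entries of $x'$ are distinct, each is an entry of $x$. The fibers are therefore finite, and Step 4 applies.

### B.5 Proof of Theorem 4

Since $\nu=\nu'*\rho$ is cancellable, so is $\nu'$. For every $a\in\mathcal A$, it follows that
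$$P_a=P'_a\iff m'_a=m_a*\rho. \tag{6}$$

In part 1, equation (4) shows that $m_a*\rho$ has density $e^{\Delta_a\circ\zeta}$ with respect to $m_0*\rho=m'_0$. Hence
$$m_a*\rho=g'_\#\big(e^{\Delta_a\circ\tau}\mu'_0\big),\qquad m'_a=g'_\#\big(e^{\Delta'_a}\mu'_0\big).$$
Pushforward by an injective Borel map between Euclidean spaces is injective on measures. This proves part 1.

In part 2, the right side of (6) is equivalent to $g_\#\tau_\#\mu'_a=g_\#\mu_a$, and hence to $\tau_\#\mu'_a=\mu_a$. ∎

## Appendix C. Deferred details

### C.1 Proof of Proposition 1

In parts 1 and 3, let $g$ be a nondegenerate Lipschitz closed embedding. Theorem 3 provides one by perturbing an injective linear map.

**1. One attribute.** Let both concept laws be standard Gaussian, and put $g'=g/2$. Take $\nu=m'_0$ and $\nu'=m_0$. The feature laws agree. But $m'_0=m_0*\rho$ is impossible, because $m'_0$ has smaller total variance than $m_0$.

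The two noise laws are not translates of each other, so no transition relates the mixing kernels. By Theorem 1 of Yi et al. (2026), no class containing both kernels is Blackwell reducible.

**2. A degenerate decoder.** For $\theta>0$, let $C\sim\mathcal N(\pm\theta,1)$ and $g_\theta(c)=(c/\theta,c^2)$, padded with zeros if $d>2$. The signal laws satisfy
$$\hat m^\theta_\pm(\xi,\eta)=(1-2i\eta)^{-1/2}\exp\frac{\pm i\xi+i\eta\theta^2-\xi^2/(2\theta^2)}{1-2i\eta}.$$
These functions never vanish, and their ratio does not depend on $\theta$. For $0<\theta'<\theta$, the models with noise laws $\nu=m_-^{\theta'}$ and $\nu'=m_-^\theta$ are therefore feature equivalent. No map sends both $\mathcal N(\pm\theta',1)$ to $\mathcal N(\pm\theta,1)$, since a pushforward cannot increase total variation distance.

**3. Dimension $2k$.** Let $\mu_0,\mu_1$ have distinct Gaussian densities $p_0,p_1$, and take $\nu=m_0$. The competitor has no noise and has decoder $g'(y,z)=g(y)+g(z)$. Its concept is an independent pair drawn from $\mu_a$ and $\mu_0$, sorted by first coordinate. The feature laws agree. The function $\delta=p_1-p_0$ takes both signs, so
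$$\|\mu'_1-\mu'_0\|_1=\tfrac12\iint|\delta(y)p_0(z)+\delta(z)p_0(y)|\,dy\,dz<\|\delta\|_1.$$
Again no transition exists. ∎

### C.2 Proof of Proposition 2

Let $\mu$ have a positive continuous density $p$, and let $F:\mathbb R^k\to\mathbb R^j$ be a $C^1$ submersion. Define
$$\mu[F]=\frac{p}{\sqrt{\det(\mathrm dF\,\mathrm dF^\top)}}\;\mathcal H^{k-j}\big|_{\{F=0\}}.$$
By the coarea formula, this is the vague limit of $(2\epsilon)^{-j}\mathbf 1\{|F|_\infty\le\epsilon\}\,\mu$ as $\epsilon\to0$. The construction therefore commutes with $C^1$ diffeomorphisms.

Suppose that $a_i$ sets $c_{S_i}=x_i$ in $\mathsf M$. Put $F_i(c)=c_{S_i}-x_i$, and let $w_i$ be the reciprocal of the product of the conditional densities of the nodes in $S_i$. The truncated factorization gives
$$\mu_{a_i}=w_i\,\mu_0[F_i],\qquad\mu_{a_*}=\Big(\prod_iw_i\Big)\mu_0[(F_1,\dots,F_r)].$$

The transition $\tau$ is a $C^1$ diffeomorphism with $\tau_\#\mu'_0=\mu_0$. Transporting the same formulas for $\mathsf M'$ gives positive continuous functions $v_i$ and submersions $G_i$ with
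$$\tau_\#\mu'_{a_i}=v_i\,\mu_0[G_i],\qquad\tau_\#\mu'_{a_*}=\Big(\prod_iv_i\Big)\mu_0[(G_1,\dots,G_r)].$$

By Theorem 2, $\tau_\#\mu'_{a_i}=\mu_{a_i}$. Comparing supports shows that $F_i$ and $G_i$ have the same zero set. On this set, $\mathrm dG_i=A_i\,\mathrm dF_i$ for a continuous invertible matrix $A_i$. Comparing densities and using continuity gives $v_i=w_i|\det A_i|$ at every point of the set.

On the intersection of the zero sets, the two stacked derivatives differ by the block diagonal matrix with blocks $A_i$. Its determinant cancels the factors $|\det A_i|$, so $\tau_\#\mu'_{a_*}=\mu_{a_*}$. Theorem 4(2) gives $P_{a_*}=P'_{a_*}$. ∎
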